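# Minimax rates for a class of stochastic linear semidefinite inverse optimal value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Hu, Xue and Chen proposed a smoothed sample average approximation (SAA) for choosing, within a box, a cost vector that brings the optimal value of a linear semidefinite program with random data close to a target. We determine how accurate any method for this problem can be. We consider programs with at most $n$ variables, a matrix inequality of order at most $m$, a bounded feasible set, objective values in $[-1,1]$, and noise at most $\sigma$ relative to the slack at a Slater point.

Let $D=\min\{m,n+\log m\}$. With $N\ge\max\{1,\sigma^2\}D$ samples, the minimax excess error in the optimal value has order $\sigma\sqrt{D/N}$, and smoothed SAA with a small smoothing parameter attains it. The required sample size is therefore at most linear in $m$, although $n$ may be quadratic in $m$.

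The answer changes when the target is nonzero and is attained inside the box, with a margin $\rho\le 1/(8m)$ that does not depend on $N$. The minimax error is then $(1+o(1))\,\sigma\sqrt{2\log m/N}$ as first $N$ and then $m$ tends to infinity. It is attained by solving the sample problem along a random ray with a shifted target. On the same class, for large $N$ and $\min\{m,n\}$, global minimizers of smoothed SAA can have error of order $\sigma\sqrt{\min\{m,n\}/N}$. Up to a logarithmic factor, so must any estimator of the optimal value at a prescribed cost.

**Keywords:** Inverse optimal value problem, Sample average approximation, Semidefinite programming, Minimax lower bounds

## 1 Introduction

In inverse optimization, the parameters of a model are adjusted so that it reproduces a prescribed outcome; see Ahuja and Orlin [3]. Ahmed and Guan [2] studied the version in which the outcome is an optimal value, and proved it NP-hard for linear programs. Lu, Hu, Xue and Chen [11] extended this model to linear semidefinite programs whose constraint data are expectations.

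To state their model, let $A_1(\xi),\dots,A_n(\xi),B(\xi)$ be random symmetric matrices of order $m$, and put

$$
S(\xi,x):=B(\xi)-\sum_{i}x_iA_i(\xi),\qquad S(x):=\mathbb E[S(\xi,x)],
$$

$$
K:=\{x:S(x)\succeq0\},\qquad Q(c):=\min_{x\in K}c^Tx .
$$

Given a target $v^*$, the inverse optimal value problem is

$$
\min_c\ \tfrac12(Q(c)-v^*)^2\quad\text{s.t.}\quad c\in\mathcal C:=\{c:c^L\le c\le c^U\}. \tag{1}
$$

The matrices are observed at independent copies $\xi_1,\dots,\xi_N$ of $\xi$. Write $\bar A_i$ and $S_N(x)$ for the sample averages of $A_i(\xi)$ and $S(\xi,x)$. For $\mu>0$, the method of [11] solves

$$
\begin{array}{ll}
\min\limits_{c,x,Y}&\tfrac12(c^Tx-v^*)^2\\
\text{s.t.}&c\in\mathcal C,\quad \langle\bar A_i,Y\rangle+c_i=0\ \text{ for all } i,\\
&Y+S_N(x)-\big(Y^2+S_N(x)^2+2\mu^2I\big)^{1/2}=0 .
\end{array}\tag{2}
$$

The last constraint is the smoothed Fischer–Burmeister equation. The results of [11] concern limits of solutions of (2) as $N\to\infty$ and $\mu\to0$, and they give no rate.

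We ask how far such a result can be improved, for (2) or for any other method. A cost vector $c\in\mathcal C$ is judged by its excess error

$$
L(c):=|Q(c)-v^*|-\min_{c'\in\mathcal C}|Q(c')-v^*| .
$$

We assume that $K$ is bounded, that objective values lie in $[-1,1]$, and that the noise is at most $\sigma$ relative to the slack at a Slater point (Assumption 2.1). Put

$$
D:=\min\{m,\ n+\log m\}.
$$

Our results are as follows.

1. **General targets.** For $N\ge\max\{1,\sigma^2\}D$, the minimax value of $\mathbb E L$ has order $\sigma\sqrt{D/N}$. Every global minimizer of (2) attains this order if $m\mu^2\le\sigma\sqrt{D/N}$ (Theorems 3.1 and 4.1).

2. **Interior targets.** Suppose also that the target is nonzero and is attained with inactive bounds, with a margin $\rho\le1/(8m)$ (Assumption 2.2). Then the minimax error is $(1+o(1))\sigma\sqrt{2\log m/N}$, where $N\to\infty$ first and the $o(1)$ refers to $m\to\infty$ (Theorems 3.2 and 4.2).

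3. **Two separations.** On this smaller class, let $d=\min\{m,n\}$ be large and let $N\to\infty$. For any $\mu_N\to0$, global minimizers of (2) can have error of order $\sigma\sqrt{d/N}$. Moreover, every estimator of $Q(c)$ at the centre of the box has worst-case error of order at least $\sigma\sqrt{d/(N\log d)}$ (Theorem 4.3).

For interior targets, the inverse problem is thus statistically much easier than the forward problem. Its solutions form a hypersurface, and a method may choose a point of that hypersurface at which $Q$ is easy to estimate.

General sample size bounds for SAA rest on the metric entropy of the feasible set; see [14] and, for stochastic constraints, Oliveira and Thompson [12]. In our setting a covering argument gives the factor $n+\log m$, and $n$ can be as large as $m(m+1)/2-1$. Lemma 3.1 is what replaces this factor by $m$. Yang and Yuan [18] treat a known feasible set with a noisy linear objective. They identify the minimax regret under Gaussian noise with a Gaussian width, and derive faster local rates from quadratic growth. In stochastic convex optimization, it is known that some empirical minimizers can be worse than the best method [5, 7]. Shapiro [13] related a bias of order $N^{-1/2}$ in the SAA value to nonuniqueness of solutions, which motivates our random choice of cost. We know of no earlier minimax bounds for (1). Borrowed proof devices are credited where they are used.

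Section 2 defines the problem classes and collects basic estimates. Section 3 proves the upper bounds, and Section 4 gives the examples and lower bounds. Section 5 states what remains open.

Throughout, $m\ge2$, $n\ge1$, $\sigma>0$, and logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $u_+=\max\{u,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants only.

## 2 Preliminaries

An *instance* consists of the law of the random matrices, the box $\mathcal C$ and the target $v^*$.

**Assumption 2.1.** *The set $K$ is bounded, and $|c^Tx|\le1$ for all $c\in\mathcal C$ and $x\in K$. There is a point $\hat x$ with $\hat S:=S(\hat x)\succ0$ such that, with probability one,*

$$
-\sigma\hat S\preceq S(\xi,x)-S(x)\preceq\sigma\hat S\qquad\text{for all }x\in K .
$$

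Every instance with bounded random data and a bounded, strictly feasible $K$ satisfies this for some $\sigma$, once $\mathcal C$ and $v^*$ are rescaled. The assumption implies $0\le L\le2$.

**Assumption 2.2.** *We have $|v^*|\ge\rho>0$. The set $K$ contains a Euclidean ball of radius $\rho$. The box $\mathcal C$ contains a Euclidean ball of radius $\rho$ whose centre $c^\circ$ satisfies $Q(c^\circ)=v^*$.*

Given Assumption 2.1, this holds for some $\rho$ exactly when $v^*\ne0$ and $v^*$ is attained in the interior of the box.

**Definition 2.1.** Let $\mathcal P$ be the class of instances with at most $n$ variables and matrix order at most $m$ that satisfy Assumption 2.1. Let $\mathcal P_\rho$ consist of those that also satisfy Assumption 2.2.

(a) A *rule* is a measurable, possibly randomized, choice of $\hat c\in\mathcal C$. It may use the $N$ observations, $\mathcal C$, $v^*$ and the parameters of the class. The minimax error of a class $\mathcal F$ is
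$$
R_N(\mathcal F):=\inf_{\hat c}\ \sup_{\mathcal F}\ \mathbb E L(\hat c).
$$

(b) Let $L_N^\mu$ be the supremum of $L(c)$ over the global minimizers $(c,x,Y)$ of (2), with $L_N^\mu:=2$ if there are none. Put
$$
W_N^\mu(\mathcal F):=\sup_{\mathcal F}\ \mathbb E L_N^\mu .
$$

The minimization problems below are semialgebraic in the data, so minimizers can be selected measurably. In particular, $R_N\le W_N^\mu$.

We use four standard facts.

**(F1)** If $K$ is bounded and has a Slater point, then for every affine function $\ell$ there is $Y\succeq0$ with $\ell(x)-\min_K\ell=\langle Y,S(x)\rangle$ for all $x$. This is strong duality.

**(F2)** Let $X_j$ be independent centred symmetric matrices of order at most $m$, with $\|X_j\|\le z_j$. Then, for $t\ge0$,
$$
\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_jX_j\big)>t\big(\sum_jz_j^2\big)^{1/2}\Big)\le m\,e^{-t^2/2}.
$$
This follows from $\mathbb Ee^{\theta X_j}\preceq\cosh(\theta z_j)I$ and the bound $\mathbb E\operatorname{tr}e^{\theta\sum X_j}\le m\prod_j\|\mathbb Ee^{\theta X_j}\|$ of Ahlswede and Winter [1].

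**(F3)** The unit ball, or sphere, of a norm on $\mathbb R^p$ has an $r$-net with at most $(1+2/r)^p$ points [17]. If $Z\ge0$, $M\ge1$ and $\mathbb P(Z>t)\le Me^{-t^2/2}$ for all $t\ge0$, then $\mathbb EZ^2\le2\log M+2$.

**(F4)** If $f_0,f_1\ge0$ and $f_0+f_1\ge h$, then
$$
\mathbb E_{P_0}f_0+\mathbb E_{P_1}f_1\ge h\,(1-\mathrm{TV}(P_0,P_1)).
$$
Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Here TV is the total variation distance and KL is the Kullback–Leibler divergence [16].

Define $K_N$ and $Q_N$ from $S_N$ in the same way as $K$ and $Q$ are defined from $S$. The first lemma records the known relation between the smoothed Fischer–Burmeister equation and the central path [9].

**Lemma 2.1.** *Suppose that $K_N$ is bounded and has a Slater point. For each $c\in\mathcal C$, exactly one pair $(x,Y)$ makes $(c,x,Y)$ feasible for (2). The function $q_N(c):=c^Tx$ is continuous, and*

$$
0\le q_N(c)-Q_N(c)\le m\mu^2 .
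$$

*Proof.* Write $X=S_N(x)$. By operator monotonicity of the square root, the last constraint of (2) gives $Y+X\succeq(X^2+2\mu^2I)^{1/2}\succ X$. Hence $Y\succ0$, and in the same way $X\succ0$. Squaring the constraint gives $XY+YX=2\mu^2I$, whose only solution is $Y=\mu^2X^{-1}$. Conversely, $X\succ0$ and $Y=\mu^2X^{-1}$ satisfy the constraint.

The linear equations of (2) now say that $x$ minimizes $c^Tx-\mu^2\log\det S_N(x)$. Since $K_N$ is bounded and strictly feasible, this function has a positive definite Hessian and a unique minimizer, which depends continuously on $c$. Finally, for $x'\in K_N$,
$$
c^T(x-x')=\langle Y,S_N(x)-S_N(x')\rangle\le m\mu^2 .\qquad\square
$$

A fixed congruence of the data does not change $K$, $K_N$ or $q_N$. In the rest of this section and in Section 3, we may therefore assume that $\hat S=I$. Put

$$
\Delta(x):=S_N(x)-S(x),\qquad \delta:=\max_{x\in K}\|\Delta(x)\|,\qquad a(x):=\big(\lambda_{\max}(-\Delta(x))\big)_+ .
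$$

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $\delta\le1/4$. Then $S_N(\hat x)\succ0$ and*

$$
K_N\subseteq\hat x+(1+2\delta)(K-\hat x). \tag{3}
$$

*If $c\in\mathcal C$ and $x$ minimizes $c^Tx$ over $K$, then*

$$
-4\delta\le Q_N(c)-Q(c)\le\min\{2\delta,\ 2a(x)+4\delta^2\}. \tag{4}
$$

*Proof.* We have $S_N(\hat x)\succeq(1-\delta)I$. Let $x'\in K_N\setminus K$, and write $x'=\hat x+\lambda(y-\hat x)$ with $\lambda>1$ and $y$ on the boundary of $K$. Then $S_N(y)\succeq(1-1/\lambda)(1-\delta)I$. Since $S(y)$ is singular, $\lambda_{\min}(S_N(y))\le\delta$. It follows that $\lambda\le(1-\delta)/(1-2\delta)\le1+2\delta$, which proves (3). The lower bound in (4) follows because $0\le c^T\hat x-Q(c)\le2$.

For the upper bound, let $t=a(x)/(1-\delta+a(x))$. Then
$$
S_N((1-t)x+t\hat x)\succeq\big(t(1-\delta)-(1-t)a(x)\big)I=0,
$$
so $Q_N(c)\le Q(c)+2t$. Since $a(x)\le\delta$, we have $t\le\delta$ and $t\le a(x)/(1-\delta)\le a(x)+2\delta^2$. $\square$

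## 3 The SAA method and error bounds

We first show that a Rademacher process on the positive semidefinite cone of order $p$ behaves as though the cone had dimension of order $p$. The proof writes a positive semidefinite matrix as a Gaussian covariance, a device familiar from rank reduction [15].

**Lemma 3.1.** *Let $E_1,\dots,E_N\succeq0$ have order $p$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. For every $t\ge0$, with probability at least $1-2\cdot81^pe^{-t^2/2}$,*

$$
\Big|\sum_j\varepsilon_j\langle E_j,X\rangle\Big|\le2\sqrt3\,t\,\Big(\sum_j\langle E_j,X\rangle^2\Big)^{1/2}\qquad\text{for all }X\succeq0 .
$$

*Proof.* By restricting to the orthogonal complement of the common kernel of the $E_j$, we may assume that this kernel is zero. Then
$$
\nu(g):=\Big(\sum_j(g^TE_jg)^2\Big)^{1/4}=\Big(\sum_j|E_j^{1/2}g|^4\Big)^{1/4}
$$
is a norm. Let $M=\sum_j\varepsilon_jE_j$, and let $T$ be the maximum of $|g^TMh|$ over $\nu(g),\nu(h)\le1$.

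Choose a $1/4$-net of the unit ball of $\nu$ with at most $9^p$ points. Replacing $g$ and $h$ by nearest net points changes $g^TMh$ by at most $T/2$. So $T$ is at most twice the maximum over pairs of net points. For each such pair, two applications of the Cauchy–Schwarz inequality give
$$
\sum_j(g^TE_jh)^2\le\sum_j(g^TE_jg)(h^TE_jh)\le\nu(g)^2\nu(h)^2\le1 .
$$
Hoeffding's inequality and a union bound yield $\mathbb P(T>2t)\le2\cdot81^pe^{-t^2/2}$.

Now fix the signs. Given $X\succeq0$, let $G$ be a centred Gaussian vector with covariance $X$. Then
$$
\mathbb E(G^TE_jG)^2=\langle E_j,X\rangle^2+2\operatorname{tr}\big((X^{1/2}E_jX^{1/2})^2\big)\le3\langle E_j,X\rangle^2 .
$$
Therefore
$$
|\langle M,X\rangle|=|\mathbb E\,G^TMG|\le T\,\mathbb E\nu(G)^2\le T\big(\mathbb E\nu(G)^4\big)^{1/2}\le\sqrt3\,T\Big(\sum_j\langle E_j,X\rangle^2\Big)^{1/2}.\qquad\square
$$

Duality transfers this estimate to arbitrary bounded affine noise on $K$.

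**Lemma 3.2.** *For every instance in $\mathcal P$, we have $\mathbb E\delta^2\lesssim\sigma^2D/N$.*

*Proof.* Put
$$
\Delta_j(x)=S(\xi_j,x)-S(x),\qquad Z_j=\max_{x\in K}\|\Delta_j(x)\|,\qquad V^2=\sum_jZ_j^2 .
$$
Symmetrization gives $\mathbb E\delta^2\le4N^{-2}\,\mathbb EU^2$, where
$$
U:=\max_{x\in K}\Big\|\sum_j\varepsilon_j\Delta_j(x)\Big\| .
$$
Since $\mathbb EV^2\le N\sigma^2$, it suffices to fix the sample and prove $\mathbb E_\varepsilon U^2\lesssim DV^2$. We treat the two terms in $D$ separately.

(a) The convex hull of $\pm(K\times\{1\})$ is the unit ball of a norm in dimension at most $n+1$. Each $\Delta_j$ extends to a linear map of norm $Z_j$ on this space, and $U$ is the norm of the signed sum of these maps. Hence $U$ is at most twice the maximum over a $1/2$-net with at most $5^{n+1}$ points. By (F2),
$$
\mathbb P_\varepsilon(U>2tV)\le2m\,5^{n+1}e^{-t^2/2}.
$$
Now (F3) gives $\mathbb E_\varepsilon U^2\lesssim(n+\log m)V^2$.

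(b) Fix a unit vector $u$. On $K$, the affine function $Z_j+u^T\Delta_j(x)u$ takes values in $[0,2Z_j]$. By (F1), it equals $\langle Y_j,S(x)\rangle+b_j$ with $Y_j\succeq0$ and $b_j\ge0$. Apply Lemma 3.1 with $E_j=\operatorname{diag}(Y_j,b_j)$ and $X=\operatorname{diag}(S(x),1)$. Outside an event of probability at most $2\cdot81^{m+1}e^{-t^2/2}$,
$$
\max_{x\in K}\Big|\sum_j\varepsilon_ju^T\Delta_j(x)u\Big|\le4\sqrt3\,tV+\Big|\sum_j\varepsilon_jZ_j\Big| .
$$

The quantity $U$ is at most twice the maximum of the left side over a $1/4$-net of the unit sphere, which can be taken to have at most $9^m$ points. A union bound, (F3), and the identity $\mathbb E_\varepsilon(\sum_j\varepsilon_jZ_j)^2=V^2$ give $\mathbb E_\varepsilon U^2\lesssim mV^2$. $\square$

We can now bound the error of all global minimizers of (2).

**Theorem 3.1.** *For all $N\ge1$ and $\mu>0$,*

$$
W_N^\mu(\mathcal P)\lesssim\sigma\sqrt{D/N}+m\mu^2 .
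$$

*In particular, $R_N(\mathcal P)\lesssim\sigma\sqrt{D/N}$.*

*Proof.* Suppose that $\delta\le1/4$. By Lemmas 2.1 and 2.2, problem (2) amounts to minimizing $|q_N(c)-v^*|$ over $\mathcal C$, and $|q_N-Q|\le4\delta+m\mu^2$ on $\mathcal C$. So minimizers exist, and $L_N^\mu\le8\delta+2m\mu^2$. The same inequality holds when $\delta>1/4$, because $L_N^\mu\le2$. Take expectations and apply Lemma 3.2. The last claim follows by letting $\mu\to0$. $\square$

**Remark 3.1.** *The proof uses the noise bound only through $\mathbb EZ_j^2\le\sigma^2$. Theorem 3.1 therefore also holds under this moment condition, which allows Gaussian data.*

We turn to interior targets. The next lemma shows that a random linear objective grows quadratically away from its minimizer. It is a quantitative form of the contact set argument behind Jensen's lemma [6, Lemma A.3]. Define

$$
\kappa(c):=\max\Big\{t\ge0:\ \text{some }x\in K\text{ satisfies }c^T(y-x)\ge\tfrac t2|y-x|^2\text{ for all }y\in K\Big\}.
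$$

**Lemma 3.3.** *Let $K$ be a compact set with more than one point in dimension at most $n$, and suppose that $|x|\le R$ on $K$. If $c$ is uniform on a ball of radius $r$, then $\mathbb E\,\kappa(c)^{-1/2}\le2\sqrt{nR/r}$.*

*Proof.* Fix $0<t<r/R$. The set $G=\{c:\kappa(c)\ge t\}$ is closed, and each $c\in G$ has a unique minimizer $x(c)$ on $K$. Adding the growth inequalities for $c,c'\in G$ gives
$$
(c-c')^T(x(c)-x(c'))\le-t\,|x(c)-x(c')|^2 .
$$
Expanding the square shows that $\Psi(c):=c+t\,x(c)$ is $1$-Lipschitz on $G$.

Given any $w$, let $x$ minimize $w^Ty-\frac t2|y|^2$ over $y\in K$. Then $(w-tx)^T(y-x)\ge\frac t2|y-x|^2$ for all $y\in K$. Hence $w-tx\in G$ and $\Psi(w-tx)=w$.

So the image under $\Psi$ of the part of $G$ in the given ball contains the concentric ball of radius $r-tR$. A $1$-Lipschitz map does not increase volume, and therefore
$$
\mathbb P(\kappa(c)<t)\le1-(1-tR/r)^n\le nRt/r .
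$$
The bound $nRt/r$ holds trivially for $t\ge r/R$. Thus
$$
\mathbb E\,\kappa(c)^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{nR}{ru^2}\Big\}\,du=2\sqrt{nR/r}.\qquad\square
$$

**The random ray rule.** Let $N\ge16$. Split the sample into parts of sizes $N_0=\lfloor N^{3/4}\rfloor$ and $N_1=N-N_0$, with sample value functions $Q_{N_0}$ and $Q_{N_1}$. Put
$$
\tau:=\rho^3/64,\qquad\eta:=\sigma\sqrt{2\log m/N_1}.
$$

1. Let $c'$ minimize $|Q_{N_0}(c)-v^*|$ subject to $c_i^L+\rho\le c_i\le c_i^U-\rho$ for all $i$. If $K_{N_0}$ is empty or unbounded, let $c'$ be the centre of $\mathcal C$.
2. Draw $\tilde c$ uniformly from the ball of radius $\rho\tau$ about $c'$. This ball lies in $\mathcal C$.
3. Put $\lambda=(v^*+\eta)/Q_{N_1}(\tilde c)$. Return $\hat c=\lambda\tilde c$ if $\lambda$ is a positive real number and $\lambda\tilde c\in\mathcal C$. Otherwise return $\tilde c$.

**Theorem 3.2.** *For every instance in $\mathcal P_\rho$ and every $N\ge16$, the random ray rule satisfies*

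$$
\mathbb E L(\hat c)\le\frac{\sigma\big(\sqrt{2\log m}+7\big)}{\sqrt N}+\frac{\Pi}{N^{3/4}},
$$

*where $\Pi$ is bounded by a universal polynomial in $n$, $\log m$, $\sigma$ and $1/\rho$.*

*Proof.* Below, $\Pi$ may change from line to line. The assumptions imply that $\rho\le1$, that $|x|\le1/\rho$ on $K$, and that $|c|\le1/\rho$ on $\mathcal C$. In particular, $Q$ is $(1/\rho)$-Lipschitz.

Let $\Delta$, $\delta$ and $a(\cdot)$ refer to the second part of the sample, and let $\delta_0$ be the analogue of $\delta$ for the first part. Since $K$ contains a ball of radius $\rho$, the affine map $\Delta$ is $(\delta/\rho)$-Lipschitz on the whole space.

If $\eta>\tau$, then $L\le2\eta^2/\tau^2\le\Pi/N$ and we are done. So assume that $\eta\le\tau$. By Lemma 3.2 and Markov's inequality, the event $\mathcal E=\{\delta_0\le\tau,\ \delta\le\tau\}$ fails with probability at most $\Pi N^{-3/4}$. Since $L\le2$, it remains to bound the loss on $\mathcal E$.

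(a) *The rescaled cost lies in the box.* The point $c^\circ$ is feasible in Step 1, so (4) gives $|Q(c')-v^*|\le8\tau$. Hence $|Q(\tilde c)-v^*|\le9\tau$ and $|Q_{N_1}(\tilde c)-v^*|\le13\tau$. It follows that
$$
|\lambda-1|\le\frac{14\tau}{\rho-13\tau}\le\frac{\rho^2}{2},\qquad|\lambda\tilde c-c'|\le\frac\rho2+\rho\tau\le\rho .
$$
Thus $\hat c=\lambda\tilde c\in\mathcal C$ and $0<\lambda\le2$. By positive homogeneity, $Q_{N_1}(\hat c)=v^*+\eta$. The target is attained, so
$$
L(\hat c)=|e-\eta|,\qquad e:=Q_{N_1}(\hat c)-Q(\hat c)=\lambda\big(Q_{N_1}(\tilde c)-Q(\tilde c)\big). \tag{5}
$$

(b) *An upper bound for $e$.* By Lemma 3.3, $\kappa:=\kappa(\tilde c)$ is positive almost surely. Let $\tilde x$ be the unique minimizer of $\tilde c^Tx$ over $K$. It also minimizes $\hat c^Tx$, so (4) gives
$$
e\le2\eta+2\big(a(\tilde x)-\eta\big)_++4\delta^2 . \tag{6}
$$

(c) *A lower bound for $e$.* Let $x'\in K_{N_1}$ attain $Q_{N_1}(\tilde c)$. By (3), $x'=y+2\delta(y-\hat x)$ for some $y\in K$. By (4),
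$$
\tfrac\kappa2|y-\tilde x|^2\le\tilde c^Ty-Q(\tilde c)=Q_{N_1}(\tilde c)-Q(\tilde c)-2\delta\,\tilde c^T(y-\hat x)\le6\delta .
$$
Therefore $|x'-\tilde x|\le4\delta/\rho+\sqrt{12\delta/\kappa}$.

By (F1), there is $Y\succeq0$, depending only on $\tilde c$ and the instance, such that $\tilde c^Tx-Q(\tilde c)=\langle Y,S(x)\rangle$ for all $x$. Taking $x=\hat x$ shows that $\operatorname{tr}Y\le2$. Since $S_{N_1}(x')\succeq0$,
$$
Q_{N_1}(\tilde c)-Q(\tilde c)=\langle Y,S(x')\rangle\ge-\langle Y,\Delta(x')\rangle\ge-|\langle Y,\Delta(\tilde x)\rangle|-\frac{2\delta}{\rho}|x'-\tilde x| . \tag{7}
$$

(d) *Expectations.* Combining (5), (6) and (7), we obtain on $\mathcal E$
$$
L(\hat c)\le\eta+2\big(a(\tilde x)-\eta\big)_++2|\langle Y,\Delta(\tilde x)\rangle|+\frac{20\delta^2}{\rho^2}+\frac{14\delta^{3/2}}{\rho\sqrt\kappa}. \tag{8}
$$
The right side is nonnegative, so we may bound its expectation over the whole probability space.

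Condition on $\tilde c$, which is independent of the second part of the sample. For $u\ge0$, (F2) and the choice of $\eta$ give
$$
\mathbb P\big(a(\tilde x)>\eta+u\big)\le m\,e^{-N_1(\eta+u)^2/(2\sigma^2)}\le e^{-N_1u^2/(2\sigma^2)} .
$$
So the second term of (8) has expectation at most $\sqrt{2\pi}\,\sigma/\sqrt{N_1}$.

The variable $\langle Y,\Delta(\tilde x)\rangle$ is an average of $N_1$ independent centred variables bounded by $2\sigma$. So the third term has expectation at most $4\sigma/\sqrt{N_1}$.

The variables $\delta$ and $\kappa$ are independent. By Lemma 3.2, and by Lemma 3.3 applied conditionally on $c'$, the last two terms have expectation at most $\Pi N^{-3/4}$.

The theorem follows from $\sqrt{2\pi}+4<7$ and $N_1^{-1/2}\le N^{-1/2}+N^{-3/4}$. $\square$

**Remark 3.2.** *If the shift $\eta$ is omitted in Step 3, then $Q_{N_1}(\hat c)=v^*$ on $\mathcal E$, so the rule selects one of the global minimizers of the unsmoothed sample problem. The same proof gives the bound with $2\sqrt{2\log m}$ in place of $\sqrt{2\log m}$. Random selection alone therefore gives the order $\sigma\sqrt{\log m/N}$, and the shift improves the constant.*

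## 4 Examples and lower bounds

All lower bounds come from two families of instances. Both have diagonal matrices, so we describe them by scalar inequalities.

**Example 1.** Suppose that $m\ge4$ and $n\ge2$. Put
$$
k:=\min\{n-1,\lfloor m/2\rfloor-1\}\ge\tfrac15\min\{m,n\},\qquad s:=\sigma/2 .
$$
Choose $\alpha\in\{0,-1\}$, $\omega\in[-1,1]^k$, and $\beta\in[0,1]$ with $s\beta\le1$. Let $e_1,\dots,e_k$ be the coordinate vectors, and let $\zeta$ take the value $\pm se_i$ with probability $(1\pm\beta\omega_i)/(2k)$. Its mean is $\theta=s\beta\omega/k$.

The variable is $x=(y,t)\in\mathbb R^k\times\mathbb R$, and the $2k+2$ constraints are
$$
1\pm y_i\ge0\quad(i=1,\dots,k),\qquad t-\alpha-\zeta^Ty\ge0,\qquad\alpha+2-t\ge0 .
$$
The cost $c=(b,c_0)$ ranges over $\mathcal C=[-\frac1{2k},\frac1{2k}]^k\times[\frac18,\frac14]$.

At $\hat x=(0,\alpha+1)$ we have $\hat S=I$. On $K$, the noise is at most $\|\zeta-\theta\|_1\le\sigma$, and $|t|\le2$. So Assumption 2.1 holds. The set $K$ contains the ball of radius $1/2$ about $\hat x$, and
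$$
Q(b,c_0)=\alpha c_0-\|b+c_0\theta\|_1 . \tag{9}
$$

**Example 2.** Put $p=m-1$. Choose $\gamma\in(0,\frac12]$ and $\beta\in(0,1)$, and let
$$
s:=\frac{\sigma(2-\gamma)}{1+\beta+\sigma\beta}.
$$
There is one variable $x$, with constraints
$$
1-x\ge0,\qquad1+x-\zeta_i\ge0\quad(i=1,\dots,p).
$$
The $\zeta_i$ are independent and take the values $\pm s$. Under the law $P_0$ all of them are centred. Under $P_i$, for $1\le i\le p$, the variable $\zeta_i$ has mean $s\beta$ and the others are centred. Take $\mathcal C=[1-\gamma,1]$ and $v^*=-(1-\gamma/2)$.

Assumption 2.1 holds with $\hat x=1-\gamma$, because $s(1+\beta)=\sigma(2-\gamma-s\beta)$. We have $Q(c)=-c$ under $P_0$, and $Q(c)=-c(1-s\beta)$ under each of the other laws.

Suppose that $s\beta\le\gamma/2$. Then the target is attained under every law, and the two loss functions sum to at least $(1-\gamma)s\beta$. By (F4), every rule satisfies
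$$
\max_{0\le i\le p}\mathbb E_{P_i}L(\hat c)\ge\tfrac12(1-\gamma)\,s\beta\,\big(1-\mathrm{TV}(P_0^{\otimes N},\bar P)\big),\qquad\bar P:=\frac1p\sum_{i=1}^pP_i^{\otimes N}. \tag{10}
$$

The density of $\bar P$ with respect to $P_0^{\otimes N}$ is $\Lambda=p^{-1}\sum_i\Lambda_i$, where $\Lambda_i$ is the density of $P_i^{\otimes N}$. Under $P_0^{\otimes N}$, the $\Lambda_i$ are independent and identically distributed with mean one, and
$$
\mathbb E\Lambda_1^r=\Big(\frac{(1+\beta)^r+(1-\beta)^r}2\Big)^N. \tag{11}
$$

The first lower bound shows that no method improves the order in Theorem 3.1. It uses the methods of Assouad and Le Cam [16].

**Theorem 4.1.** *If $N\ge\max\{1,\sigma^2\}D$, then $R_N(\mathcal P)\gtrsim\sigma\sqrt{D/N}$.*

*Proof.* In Example 2, take $\gamma=1/2$ and $\beta=\frac16\sqrt{\log m/N}$. Since $D\ge\log m$, both $\beta$ and $\sigma\beta$ are at most $1/6$. Hence $s\ge\sigma$ and $s\beta\le1/4$. By (11),
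$$
\operatorname{Var}\Lambda=\frac{(1+\beta^2)^N-1}{m-1}\le1 ,
$$
so the total variation distance in (10) is at most $1/2$. This gives
$$
R_N(\mathcal P)\ge\frac\sigma{48}\sqrt{\frac{\log m}N}. \tag{12}
$$
If $n=1$ or $m\le3$, then $D\lesssim\log m$ and we are done.

Otherwise, use Example 1 with $\alpha=0$, $v^*=0$, $\beta=\frac14\sqrt{k/N}$, and $\omega$ uniform on $\{-1,1\}^k$. Since $k\le D$, we have $\beta\le1/4$ and $s\beta\le1/8$. The target is attained at $b=-c_0\theta$, so (9) gives
$$
L(b,c_0)=\|b+c_0\theta\|_1\ge\frac{s\beta}{8k}\,\#\{i:b_i\omega_i\ge0\}.
$$

If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the corresponding laws of the sample is
$$
\frac{N\beta}k\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}k=\frac3{16}.
$$
Their total variation distance is therefore at most $1/2$. By (F4), every rule has $\mathbb P(\hat b_i\omega_i\ge0)\ge1/4$ for each $i$. Hence
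$$
R_N(\mathcal P)\ge\frac{s\beta}{32}=\frac\sigma{256}\sqrt{\frac kN}. \tag{13}
$$
Since $D\le2k+3+\log m$, the theorem follows from (12) and (13). $\square$

**Remark 4.1.** *For $\rho\le1/(8m)$, the instances used for (13) satisfy all of Assumption 2.2 except $|v^*|\ge\rho$. So no rule can satisfy the bound of Theorem 3.2 if zero targets are allowed.*

The next theorem shows that the leading constant in Theorem 3.2 is optimal. The threshold $\sqrt{2\log m}$ is the classical one for detecting a single shifted coordinate [8].

**Theorem 4.2.** *There are numbers $\epsilon_m\to0$, depending only on $m$, such that for all $n\ge1$, $\sigma>0$ and $0<\rho\le1/(8m)$,*

$$
(1-\epsilon_m)\sqrt{2\log m}\le\liminf_{N\to\infty}\frac{\sqrt N\,R_N(\mathcal P_\rho)}\sigma\le\limsup_{N\to\infty}\frac{\sqrt N\,R_N(\mathcal P_\rho)}\sigma\le\sqrt{2\log m}+7 .
$$

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, set $\epsilon_2=\epsilon_3=1$ and assume that $m\ge4$. In Example 2, take
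$$
\gamma=\frac1m,\qquad r=1+(\log p)^{-1/4}\in(1,2),\qquad\beta=\frac1r\sqrt{\frac{2\log p}N}.
$$
As $N\to\infty$, we have $s\to\sigma(2-\gamma)$ and $s\beta\to0$. The solution of $Q(c)=v^*$ tends to the centre of $\mathcal C$, whose half-width is $1/(2m)$. So all the instances belong to $\mathcal P_\rho$ for large $N$.

By symmetry, $\mathbb E\Lambda^r=\mathbb E[\Lambda_1\Lambda^{r-1}]$. Since $0<r-1<1$,
$$
\Lambda^{r-1}\le(\Lambda_1/p)^{r-1}+(\Lambda-\Lambda_1/p)^{r-1}.
$$
The last term is independent of $\Lambda_1$, and its mean is at most one by Jensen's inequality. Thus $\mathbb E\Lambda^r\le1+p^{1-r}\,\mathbb E\Lambda_1^r$. By (11), $\mathbb E\Lambda_1^r\to p^{(r-1)/r}$. Using $\log u\le(u^{r-1}-1)/(r-1)$, we obtain
$$
\limsup_{N\to\infty}\mathbb E[\Lambda\log\Lambda]\le\frac{p^{-(r-1)^2/r}}{r-1}\le(\log p)^{1/4}e^{-\frac12\sqrt{\log p}}=:h_m .
$$

Now (10) and (F4) give
$$
\liminf_{N\to\infty}\frac{\sqrt N\,R_N(\mathcal P_\rho)}\sigma\ge\Big(1-\frac1m\Big)\Big(1-\frac1{2m}\Big)\Big(1-\sqrt{h_m/2}\Big)\frac{\sqrt{2\log(m-1)}}r .
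$$
As $m\to\infty$, we have $h_m\to0$ and $r\to1$, which proves the claim. $\square$

Finally, we show that this accuracy is available neither to an arbitrary global minimizer of (2) nor for the forward problem.

**Theorem 4.3.** *Let $m\ge4$, $n\ge2$, $d=\min\{m,n\}$ and $0<\rho\le1/(8m)$.*

*(a) For every positive sequence $\mu_N\to0$,*
$$
\liminf_{N\to\infty}\sqrt N\,W_N^{\mu_N}(\mathcal P_\rho)\gtrsim\sigma\sqrt d .
$$

*(b) Let $\bar c$ denote the centre of $\mathcal C$. If $d$ exceeds an absolute constant, then*
$$
\liminf_{N\to\infty}\sqrt N\,\inf_{\hat Q}\ \sup_{\mathcal P_\rho}\ \mathbb E\big|\hat Q-Q(\bar c)\big|\gtrsim\sigma\sqrt{d/\log d},
$$
*where the infimum is over all, possibly randomized, estimators based on $N$ observations.*

*Proof.* Both parts use Example 1 with $\alpha=-1$ and $v^*=-3/16$, for which $\bar c=(0,3/16)$. By (9), the target is attained at $\bar c/(1+\|\theta\|_1)$. The instance therefore belongs to $\mathcal P_\rho$ whenever $\beta$ is small enough, uniformly in $\omega$.

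(a) Write $W=W_N^{\mu_N}(\mathcal P_\rho)$, and take $N$ so large that $m\mu_N^2\le1/32$. Let $\beta=0$, and let $Z$ be the $\ell_1$ norm of the sample mean of $\zeta$. On the event $Z\le1/4$, Lemma 2.1 applies, and
$$
Q(0,c_0)=-c_0,\qquad Q_N(0,c_0)=-c_0(1+Z).
$$
Hence $q_N(0,\frac18)\ge-\frac5{32}$ and $q_N(0,\frac14)\le-\frac7{32}$. By continuity, $q_N(0,c_0)=v^*$ for some $c_0\in[\frac18,\frac14]$. This gives a global minimizer of (2) whose loss is at least $Z/8-m\mu_N^2$. Therefore
$$
W\ge\tfrac18\,\mathbb E\big[Z\mathbf 1_{\{Z\le1/4\}}\big]-m\mu_N^2 . \tag{14}
$$

To account for the last term, consider the noiseless version of Example 2, with $\zeta=0$ and $\gamma=1/2$. It belongs to $\mathcal P_\rho$. The point $x$ of Lemma 2.1 satisfies
$$
q_N(c)-Q(c)=c(1+x)=\mu_N^2\Big(m-1-\frac{1+x}{1-x}\Big).
$$
Here $1+x\le2m\mu_N^2\le1/16$, so the right side is at least $m\mu_N^2/4$. Since $q_N(1)<v^*<q_N(1/2)$, every global minimizer has $q_N(c)=v^*$. Thus $W\ge m\mu_N^2/4$.

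Together with (14), this gives $40W\ge\mathbb E[Z\mathbf 1_{\{Z\le1/4\}}]$. By the central limit theorem, $\sqrt N\,Z$ converges in law to $sk^{-1/2}\sum_{i=1}^k|G_i|$, where the $G_i$ are standard normal. Fatou's lemma yields
$$
\liminf_{N\to\infty}\sqrt N\,W\ge\frac\sigma{40}\sqrt{\frac k{2\pi}}\gtrsim\sigma\sqrt d .
$$

(b) We use the moment matching method of Lepski, Nemirovski and Spokoiny [10] and Cai and Low [4]. By [4, Lemma 1] and Bernstein's theorem on polynomial approximation of $|u|$, the following holds for every sufficiently large even $\ell$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $\ell$, and for which
$$
g:=\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge\frac1{2\ell}.
$$
Take $\ell=2\lceil4\log k\rceil$ and $\beta=\sqrt{k\log k/N}$. Draw $\omega$ from either $\nu_0^{\otimes k}$ or $\nu_1^{\otimes k}$.

An observation of $\zeta$ consists of an index and a sign. The indices are uniform and independent of $\omega$. Condition on them, and let $M_i$ be the number of observations with index $i$. Under either prior, the $k$ blocks of signs are independent. Under $\nu_h^{\otimes k}$, for $h\in\{0,1\}$, block $i$ has density
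$$
\int\prod_{j=1}^{M_i}(1+\beta uz_j)\,d\nu_h(u)=\sum_{J\subseteq\{1,\dots,M_i\}}\beta^{|J|}\Big(\int u^{|J|}d\nu_h\Big)\prod_{j\in J}z_j
$$
with respect to uniform signs $z_j$.

The products $\prod_{j\in J}z_j$ are orthonormal, and the terms with $|J|\le\ell$ coincide for the two priors. So the squared total variation distance between the two laws of block $i$ is at most $\sum_{j>\ell}\binom{M_i}j\beta^{2j}$. Since $\mathbb E\binom{M_i}j\le(N/k)^j/j!$, the expectation of this sum is at most
$$
\sum_{j>\ell}\frac{(\log k)^j}{j!}\le e^{-\ell}k^{e}\le k^{-4}.
$$
Taking square roots and summing over the blocks shows that the two laws of the whole sample are within $1/k$ in total variation.

By (9),
$$
Q(\bar c)=-\tfrac3{16}\big(1+s\beta\|\omega\|_1/k\big).
$$
Under each prior, Chebyshev's inequality places $\|\omega\|_1/k$ within $g/4$ of its mean, except with probability at most $4/(kg^2)$. Test between the priors by comparing $\hat Q$ with the midpoint of the two prior means of $Q(\bar c)$. Outside the exceptional event, this test is correct whenever $|\hat Q-Q(\bar c)|<3s\beta g/64$.

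By (F4), under one of the two priors,
$$
\mathbb P\Big(|\hat Q-Q(\bar c)|\ge\frac{3s\beta g}{64}\Big)\ge\frac12\Big(1-\frac1k-\frac8{kg^2}\Big).
$$
The right side is at least $1/4$ for large $k$. Since $s\beta g\gtrsim\sigma\sqrt{k/(N\log k)}$ and $d/5\le k\le d$, the result follows. $\square$

## 5 Concluding remarks

Under Assumption 2.1, the smoothed SAA method of [11] with a small smoothing parameter has the optimal order of error for general targets. The lower bound uses diagonal data. In the worst case, a semidefinite constraint of order $m$ therefore needs the same order of samples as $m$ linear constraints. Under Assumption 2.2, the choice among the sample minimizers matters, and a random ray with a shifted target attains the asymptotically optimal constant.

Our results concern statistical accuracy and global minimizers. They do not address KKT points of (2), and Step 1 of the random ray rule still requires a global minimization. The leading term of Theorem 3.2 is guaranteed to dominate only when $N$ is large in terms of $n$, $m$, $\sigma$ and $\rho$. We have not determined the minimax error on $\mathcal P_\rho$ for smaller samples.
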